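# Spatial averages in copula models of Gaussian location-scale mixtures: consistency and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dell'Oro, Gaetan and Opitz (2026) fit copulas of Gaussian location-scale mixtures by transforming the data to the margins of a candidate model and matching the distribution of their spatial average. We study when this criterion identifies the model. It does so among location mixtures with finite mean, and among scale mixtures with finite variance when correlations are nonnegative. The estimator is then consistent over compact identifiable families, provided that the correlation step is consistent at the true parameter.

The result does not extend to mixtures with both a random location and a random scale, even with light tails. For every nonsingular correlation matrix and every prescribed gamma shape, each location mixture with a sufficiently diffuse location variable is fitted exactly by a different model whose squared scale has that shape. The fitted model can understate the probability of an exceedance at one site but not at another by an arbitrarily large factor, at all thresholds simultaneously. Explicit examples at independent sites show that both moment orders are sharp.

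## 1. Introduction

Random location and scale variables give Gaussian processes the asymmetry and tail dependence needed for environmental extremes (Opitz, 2016; Huser et al., 2017; Krupskii et al., 2018). The resulting processes, $X(\mathbf s)=S+RW(\mathbf s)$, are usually fitted as copula models. Their likelihoods involve integrals over $(S,R)$ that are costly when there are many sites.

Dell'Oro, Gaetan and Opitz (2026), hereafter DGO, avoid these integrals in two steps. The correlation of $W$ is estimated from differences or ratios that cancel $(S,R)$. The law of $(S,R)$ is then estimated by a minimum distance fit (Pollard, 1980) to the spatial averages. The method is proposed for general distributions of $S$ and $R$. DGO prove consistency of the second step when $X$ itself is observed and its average identifies the parameter.

Their application uses the copula version of the method, their Algorithm 2, which that proof does not cover. There, each candidate parameter determines both the distribution to be matched and the transformation applied to the data. Since both sides of the comparison move, a wrong candidate may reproduce its own prediction. We know of no earlier consistency theorem or counterexample for this algorithm.

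Related equations have been studied in probability. For independent variables with finite variance, Pólya (1923) characterised the Gaussian law by the property that an average is a rescaled copy of one term. The Cauchy law is invariant under averaging, even for certain dependent vectors (Pillai and Meng, 2016). For location mixtures, replacing the spatial average by a conditional expectation given $S$ leads to the Bass martingale of optimal transport, whose uniqueness is known (Backhoff-Veraguas et al., 2020; Acciaio et al., 2023). That uniqueness result suggested our transport argument for finitely many correlated sites.

We pursue three aims. First, Section 3 proves identification and consistency for location mixtures with finite mean, and for scale mixtures with finite variance and nonnegative correlations. Nothing is required of the first step at wrong parameter values, where its likelihood is misspecified.

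Second, Section 4.1 shows that the two classes cannot be merged. For every nonsingular correlation matrix, and every true location mixture whose location variable is sufficiently diffuse, we construct a wrong location-scale mixture that fits exactly. The construction allows the first step to be re-estimated, under a continuity condition.

Finally, Sections 4.2 and 4.3 show that the moment orders cannot be lowered. They also show that, with known margins and correlation, an exactly fitting wrong model is preferred with a probability that does not vanish.

## 2. Notation and definitions

### 2.1 Models

Fix $m\ge2$ sites. Let $\mathbf W$ be a centred Gaussian vector with unit variances and nonsingular correlation matrix $\Sigma=(\rho_{ij})$. A bar denotes the average of the $m$ coordinates, and
$$\sigma^2=\operatorname{Var}(\bar W)=m^{-2}\mathbf 1^\top\Sigma\mathbf 1\in(0,1).$$
We write $\Pi\mathbf x=\mathbf x-\bar x\mathbf 1$ for the projection on $\mathcal H=\{\mathbf z:\bar z=0\}$, and $\mathbf Z=\Pi\mathbf W$. The variable $N$ is standard Gaussian and independent of everything else.

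The data have the copula of
$$X_j=S+RW_j,\qquad j=1,\dots,m,$$
where $S$, $R>0$ and $\mathbf W$ are independent. The vector $\mathbf X$ has a positive density, and its common marginal distribution function is $F_X$. With $U_j=F_X(X_j)$, put
$$\chi_{ij}(u)=\mathbb P(U_j>u\mid U_i>u).$$

A *candidate* is a pair of independent variables $S'$ and $R'\ge0$ such that $S'+R'N$ is not constant. If $q$ is the quantile function of $S'+R'N$, the candidate transforms the data into
$$Y_j=q(U_j)=g(X_j),\qquad g=q\circ F_X .$$
Thus $g$ is nondecreasing and $Y_j\overset d=S'+R'N$. The map $g$ is affine exactly when the candidate has the true margin up to location and positive scale.

### 2.2 The two-step criterion

Consider candidates $(S_\theta,R_\theta)$, $\theta\in\Theta$, with marginal quantile functions $q_\theta$. The observations on the uniform scale are $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_n\in(0,1)^m$. Let $\bar y_{(i)}(\theta)$ be the ordered values of $m^{-1}\sum_jq_\theta(\hat u_{ij})$.

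The first step affects the second only through its estimate $\hat s_n(\theta)\in[0,1]$ of $\sigma$. If $F_{\theta,s}$ is the distribution function of $S_\theta+sR_\theta N$, the algorithm minimises
$$T_n(\theta)=\sum_{i=1}^n\Big[\frac{i-1/2}{n}-F_{\theta,\hat s_n(\theta)}\{\bar y_{(i)}(\theta)\}\Big]^2 .$$
We take $q_\theta$ and $F_{\theta,s}$ to be computed without Monte Carlo error.

A candidate *fits exactly at* $s\in[0,1]$ if
$$\bar Y=\frac1m\sum_{j=1}^m g(X_j)\overset d=S'+sR'N. \tag{1}$$
This is the population form of $T_n/n\to0$. The true model fits exactly at $s=\sigma$.

## 3. Identification and consistency

### 3.1 General results

**Theorem 1.** *Suppose that a candidate fits exactly at some $s\in[0,1]$. Then $g$ is affine in each of the following cases.*

*(a) Location mixtures: $R$ and $R'$ are constants, and $\mathbb E|S|+\mathbb E|S'|<\infty$.*

*(b) Scale mixtures: $S=S'=0$, $\mathbb ER^2+\mathbb ER'^2<\infty$, and all $\rho_{ij}\ge0$.*

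*(c) Known scale law: $R'\overset d=R$, $s=\sigma$, $\mathbb E(|S|+|S'|+R)<\infty$, and $RN\overset d=\sigma RN+\xi$ for some independent $\xi$.*

*(d) Model LSM1: $S$ and $S'$ are exponential, $R^2$ and $R'^2$ are exponential with mean 2, and all $\rho_{ij}\ge0$.*

In cases (a), (b) and (d), $s$ is arbitrary. No error in the first step can therefore produce an exact fit with a non-affine $g$.

**Theorem 2.** *Let $\Theta$ be a compact metric space containing the true value $\theta_0$. Assume that:*

1. *the law of $(S_\theta,R_\theta)$ is weakly continuous in $\theta$, and $g$ is affine only for $\theta=\theta_0$;*
2. *every candidate falls under case (a), (b) or (d);*
3. *the empirical law of the $\hat{\mathbf u}_i$ converges weakly, in probability, to the true copula;*
4. *$\hat s_n(\theta_0)\to\sigma$ in probability.*

*Then every estimator with $T_n(\hat\theta_n)\le T_n(\theta_0)+o_{\mathbb P}(n)$ converges to $\theta_0$ in probability. The same holds for candidates as in case (c) if $\sup_\theta|\hat s_n(\theta)-\sigma|\to0$ in probability.*

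Both proofs are in Appendix A. For independent replicates, assumption 3 holds with known margins and with ranks. With known margins, assumption 4 only asks that a correctly specified maximum likelihood estimator be consistent.

### 3.2 Examples

We use the model names of DGO.

**LM1 and LM2.** After rescaling, these models are $\theta_1E_1-\theta_2E_2+\theta_3W_j$, with $E_1,E_2$ standard exponential and $\theta$ in the unit simplex. The marginal characteristic function is
$$\frac{e^{-\theta_3^2t^2/2}}{(1-i\theta_1t)(1+i\theta_2t)},$$
so assumption 1 holds on the closed simplex. Theorem 2 therefore applies without bounds on the exponential rates.

**SM2 to SM5.** In each family, no two scale variables are multiples of each other in law. With nonnegative correlations, Theorem 2 applies on compact parameter sets where the variance is finite. This means $\nu>2$ for SM3 and $\gamma<1/2$ for SM4 and SM5. Model SM1 has no mixing parameter.

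**LSM1 and LSM2.** Case (d) covers LSM1 on compact parameter sets, with nonnegative correlations. In both models $RN$ is Laplace. The decomposition in (c) then holds with $\xi=0$ with probability $\sigma^2$ and $\xi$ Laplace otherwise. Hence LSM2 is covered on compact parameter sets when $\sigma$ is known or estimated consistently, uniformly in $\theta$.

## 4. Limits of the method

### 4.1 Gaussian location-scale mixtures

On a known marginal scale, the laws of $S+RN$ and $S+\sigma RN$ together determine those of $S$ and $R$. Indeed, suppose that two models share both laws. The ratio $r(t)$ of the characteristic functions of $RN$ and $R'N$ then satisfies $r(t)=r(\sigma t)$ near zero, so $r=1$ there. The Laplace transforms of $R^2$ and $R'^2$ therefore agree, and division gives $S'\overset d=S$.

One might expect Theorem 1 to extend to the whole class. We show that the freedom in $g$ prevents this.

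A *regular first step* is a map $\mathcal S$ from absolutely continuous laws on $\mathcal H$ to $[0,1]$. We require it to be defined and weakly continuous near the law of $\mathbf Z$, and to equal $\sigma$ at that law. The constant $\mathcal S\equiv\sigma$ corresponds to a known correlation.

The population version of DGO's likelihood for ratios of differences is also regular under standard conditions. It suffices to have a $C^2$ family of nonsingular matrices over a compact set, with an interior true value that is the unique maximiser and has nonsingular information. Up to a parameter-free term, that log-likelihood and its first two derivatives are bounded continuous functions of the direction of $\Pi\mathbf Y$. Its maximiser is therefore unique and continuous for nearby laws.

For $\alpha>0$, put
$$r_\alpha=\frac{\Gamma(\alpha+1/2)}{\sqrt\alpha\,\Gamma(\alpha)} .$$
This takes every value in $(0,1)$ and tends to zero with $\alpha$.

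**Theorem 3.** *Fix a nonsingular $\Sigma$, a regular first step $\mathcal S$ and $\alpha>0$. There are $\lambda_0>0$ and a function $e(\lambda)\to0$, as $\lambda\to0$, with the following property.*

*Let the true model be $X_j=S+W_j$, where $S$ has a positive density whose logarithm is $\lambda$-Lipschitz, with $\lambda\le\lambda_0$. Then there is a candidate, with $S'$ absolutely continuous and $R'^2$ gamma distributed with shape $\alpha$, such that:*

1. *it fits exactly at the value $s$ that $\mathcal S$ assigns to the law of $\Pi\mathbf Y$;*
2. *$g$ is not affine;*
3. *$S'$ has a finite exponential moment if $S$ does;*
4. *the coefficients $\chi'_{ij}$ of $S'+R'\mathbf W$ satisfy*
$$\sup_{i\ne j}\ \sup_{0<u<1}\left|\frac{1-\chi'_{ij}(u)}{1-\chi_{ij}(u)}-r_\alpha\right|\le e(\lambda).$$

The proof is in Appendix B. The theorem applies to LM2 when both exponential rates are small. The choice $\alpha=1$ gives the Rayleigh scale of LSM1 and LSM2, with $r_1=\sqrt\pi/2$. Smaller shapes make the error factor in part 4 arbitrarily large. For small enough $\lambda$, any prescribed finite list of shapes can be fitted to the same true model.

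Some condition on $S$ is needed. Take $S=0$, $R=1$, $s=\sigma$, nonnegative correlations and a candidate with finite variance. The Hermite expansion of $g$ gives $\operatorname{Var}\bar Y\le\sigma^2\operatorname{Var}Y_1$, while (1) gives
$$\operatorname{Var}\bar Y=\sigma^2\operatorname{Var}Y_1+(1-\sigma^2)\operatorname{Var}S'.$$
So $S'$ is constant, and Theorem 1(b) applies.

### 4.2 Heavy tails

**Proposition 1.** *Let the true model be $\mathbf X=\mathbf W$ with $\Sigma=I$.*

*(a) For every $\gamma>0$, the location mixture with $R'=1$ and $S'$ Cauchy with scale $\gamma$ fits exactly at $s=\sigma$.*

*(b) For $1\le\beta<2$, the scale mixture with symmetric $\beta$-stable margins fits exactly at $s=m^{1/\beta-1}$.*

**Proof.** The $Y_j$ are independent. In (a), their characteristic function is $e^{-\gamma|t|-t^2/2}$. That of $\bar Y$ is therefore $e^{-\gamma|t|-t^2/(2m)}$, which is (1). In (b), symmetric stable laws are Gaussian scale mixtures, and $\bar Y\overset d=m^{1/\beta-1}Y_1$. ∎

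The moment orders in Theorem 1(a) and (b) thus cannot be lowered. In (a), the data are independent, whereas the fitted model has $\chi'_{ij}(u)\to1$ as $u\to1$ (Krupskii et al., 2018, Proposition 1). This family passes DGO's identifiability check, since the law of the model's spatial average determines $\gamma$.

Estimating the correlation need not remove the problem. Suppose a common correlation $\rho\ge0$ is fitted by DGO's Gaussian likelihood for differences. Then $1-\hat\rho$ is the mean within-replicate variance, truncated at 1. That mean diverges for each $\gamma>0$, so $\hat s_n=\sigma$ eventually, almost surely.

### 4.3 Consequences for the estimator

**Proposition 2.** *Consider independent replicates with known margins and $\hat s_n\equiv\sigma$. Let $\theta_1$ be a candidate that fits exactly at $\sigma$, with $g$ not affine and $F_{\theta_1,\sigma}$ continuous. Then $T_n(\theta_0)$ and $T_n(\theta_1)$ have the same law for every $n$, and*
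$$\liminf_{n\to\infty}\mathbb P\{T_n(\theta_1)<T_n(\theta_0)\}\ge\frac1{60}.$$

The proof is in Appendix C. The proposition applies to Theorem 3 with $\mathcal S\equiv\sigma$, and to Proposition 1(a). In these examples the algorithm is inconsistent even when it chooses between only two models.

## 5. Conclusions

Matching spatial averages identifies location mixtures with finite mean, and scale mixtures with finite variance and nonnegative correlations. Under the assumptions of Theorem 2, this justifies the copula algorithm for most of the models for which it was proposed.

No corresponding theorem holds for all location-scale families, even with exponential moments and known correlation. For sufficiently diffuse location mixtures, a wrong scale law can be compensated exactly by changing the location law. Families in which both laws are flexible therefore need a separate identification argument or a further statistic.

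Two questions remain open. Theorem 3 concerns strongly dependent models and gives no explicit $\lambda_0$, so the full set of true models admitting a wrong exact fit is unknown. We have also not settled LSM2 when the first step is re-estimated for each candidate.

## Appendix A. Proofs of identification and consistency

### A.1 Two lemmas

**Lemma A1.** *Let $X_1$ and $Y_1$ be integrable and let $k\ge0$. Suppose that $kX_1\overset d=k\bar X+\xi$ and $Y_1\overset d=\bar Y+\xi$, with the same independent noise $\xi$. Then $g$ is affine.*

**Proof.** Put $h(x)=g(x)-kx$, and let $d_1$ be the Wasserstein distance of order one. On the line, $d_1$ is attained by the comonotone coupling. It does not increase when both laws are convolved with the same law. For every real $t$, therefore,
$$
\begin{aligned}
\mathbb E|h(X_1)-t|&=d_1(Y_1,kX_1+t)\le d_1(\bar Y,k\bar X+t)\\
&\le\mathbb E\Big|\frac1m\sum_j\{h(X_j)-t\}\Big|\le\mathbb E|h(X_1)-t| .
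\end{aligned}
$$
Equality in the last step means that, almost surely, $t$ does not lie strictly between $h(X_1)$ and $h(X_2)$. Taking all rational $t$ gives $h(X_1)=h(X_2)$ almost surely. Since $(X_1,X_2)$ has a positive density, $h$ is constant almost everywhere. Monotonicity of $g$ extends this to every point. ∎

**Lemma A2.** *If $\bar Y$ is almost surely a function of $\bar X$, then $g$ is affine.*

**Proof.** The locally integrable function $\sum_jg(x_j)$ agrees almost everywhere with a function of $\sum_jx_j$. It is therefore annihilated by $\partial_1-\partial_2$ in the sense of distributions. Applying $\partial_1$ once more gives $g''=0$. ∎

### A.2 Proof of Theorem 1

**Case (a).** Put $\tau=R\sqrt{1-\sigma^2}>0$ and $\tau'=R'\sqrt{1-s^2}$. Then $X_1\overset d=\bar X+\tau N$, and (1) gives $Y_1\overset d=\bar Y+\tau'N$. Apply Lemma A1 with $k=\tau'/\tau$.

**Case (b).** The map $g$ is odd outside a countable set. Given $R$, expand $g(R\,\cdot)$ in orthonormal Hermite polynomials, with coefficients $a_l(R)$. Since $a_0(R)=0$ and $0\le\rho_{ij}\le1$,
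$$\mathbb E(Y_iY_j\mid R)=\sum_{l\ge1}a_l(R)^2\rho_{ij}^l\le\rho_{ij}\,\mathbb E(Y_1^2\mid R).$$
Hence $s^2\mathbb EY_1^2=\mathbb E\bar Y^2\le\sigma^2\mathbb EY_1^2$, so $s\le\sigma$.

Gaussian regression gives $\mathbb E(X_iY_j)=\rho_{ij}\mathbb E(X_1Y_1)$, and $\mathbb E(X_1Y_1)>0$. Consequently,
$$\mathbb E(\bar X\bar Y)=\sigma^2\mathbb E(X_1Y_1)\ge\mathbb E(\sigma X_1\cdot sY_1).$$
The pair $(\sigma X_1,sY_1)$ is the comonotone coupling of the laws of $\bar X$ and $\bar Y$. By Hoeffding's covariance identity (Lehmann, 1966), it is the only coupling with maximal covariance. Thus $\bar Y=s\,g(\bar X/\sigma)$ almost surely, and Lemma A2 applies.

**Case (c).** Here $X_1\overset d=\bar X+\xi$ and $Y_1\overset d=\bar Y+\xi$. Apply Lemma A1 with $k=1$.

**Case (d).** It suffices to show that $s=\sigma$, after which (c) applies. For $x\le0$ we have $F_X(x)=\frac12e^x\mathbb Ee^{-S}$, and likewise for the candidate. So there are constants $d$ and $x_0$ such that $g(x)=x+d$ for $x\le x_0$. By monotonicity, $g(x)\ge\min(x,0)-C$ everywhere. Since $S\ge0$,
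$$\bar Y\ge\min_{J\subset\{1,\dots,m\}}\frac Rm\sum_{j\in J}W_j-C.$$
Each nonzero term in the minimum is Laplace with scale at most $\sigma$, because the correlations are nonnegative. Hence $\mathbb P(\bar Y\le-y)\le C'e^{-y/\sigma}$.

Conversely, write $W_j=b_j\bar W+e_j$, where $b_j>0$ and $(e_j)$ is independent of $\bar W$. Consider the event
$$\{S\le1,\ \max_j|e_j|\le1,\ R\ge t,\ \bar W\le-\sigma t\}.$$
Its probability is $\exp\{-t^2(1+o(1))\}$. For large $t$, all $X_j\le x_0$ on this event, so $\bar Y\le1+d-\sigma t^2$.

The two bounds give $\log\mathbb P(\bar Y\le-y)\sim-y/\sigma$. For $y>0$, the corresponding probability for $S'+sR'N$ is a positive multiple of $e^{-y/s}$, or zero if $s=0$. Thus $s=\sigma$. ∎

### A.3 Proof of Theorem 2

Passing to subsequences, we may assume that all convergences in the hypotheses hold almost surely. Let $\hat F_{n,\theta}$ be the empirical distribution function of the averages $\bar y_i(\theta)$.

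Suppose $\theta_n\to\theta$. Then $q_{\theta_n}(u_n)\to q_\theta(u)$ whenever $u_n\to u$ and $u$ is a continuity point of $q_\theta$. By the extended continuous mapping theorem, $\hat F_{n,\theta_n}$ converges weakly to the law of $\bar Y$ for the candidate $\theta$. At $\theta_0$ this limit is $F_{\theta_0,\sigma}$, which is continuous. Therefore $T_n(\theta_0)/n\to0$, and so $T_n(\hat\theta_n)/n\to0$.

Let $d_n$ be the largest absolute value of a bracket in $T_n(\hat\theta_n)$. The values of the distribution function are nondecreasing in $i$ and lie in $[0,1]$. Hence at least $nd_n/2$ brackets have absolute value at least $d_n/2$, which gives $d_n^3\le8T_n(\hat\theta_n)/n$. It follows that
$$\big\|\hat F_{n,\hat\theta_n}-F_{\hat\theta_n,\hat s_n(\hat\theta_n)}\big\|_\infty\le d_n+1/n\to0 .$$
Every limit point $(\theta,s)$ of $(\hat\theta_n,\hat s_n(\hat\theta_n))$ therefore satisfies (1), with $s=\sigma$ in case (c). Theorem 1 and assumption 1 give $\theta=\theta_0$. ∎

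## Appendix B. Proof of Theorem 3

We first find $g$ such that $Y_1$ is distributed as $\bar Y$ plus a prescribed noise. We then recover $S'$ by deconvolution. Constants $C$ and the constants in $O(\cdot)$ depend only on $\Sigma$ and $\alpha$, and $\lambda\le1$ throughout.

We use two classical results.

- **Wiener's lemma** (Katznelson, 2004). If $\kappa\in L^1(\mathbb R)$ and $1-\hat\kappa$ has no real zero, then $h\mapsto h-\kappa*h$ is inverted by convolution with a finite measure.
- **The Schauder–Tychonoff theorem** (Rudin, 1991). A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.

### B.1 An equation for the transformation

Let $I\subset(0,1)$ be a compact interval with $\sigma$ in its interior. For $s\in I$, define
$$c_s=\frac{1-\sigma^2}{2\alpha(1-s^2)},\qquad
\hat\nu_s(\omega)=\Big(\frac{1+c_ss^2\omega^2}{1+c_s\omega^2}\Big)^{\alpha}. \tag{B1}$$
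This is the characteristic function of a symmetric infinitely divisible law $\nu_s$, with Lévy density
$$\alpha|x|^{-1}\big(e^{-|x|/\sqrt{c_s}}-e^{-|x|/(s\sqrt{c_s})}\big).$$
The law $\nu_s$ has variance $1-\sigma^2$ and is weakly continuous in $s$. It has an exponential moment that is bounded on $I$. We will solve
$$Y_1\overset d=\bar Y+\xi_s,\qquad \xi_s\sim\nu_s\text{ independent}. \tag{B2}$$

Put $k=2\lceil\alpha\rceil$. Equip the Sobolev space $W^{k,\infty}(\mathbb R)$ with the norm
$$\|h\|=\sum_{j=0}^k\|h^{(j)}\|_\infty/j!,$$
which is translation invariant and satisfies $\|h_1h_2\|\le\|h_1\|\|h_2\|$. For $\|h\|\le\delta\le1/2$, set
$$G(y)=y+\int_0^yh,\qquad g=G^{-1},\qquad Y_j=g(X_j).$$
The density of $Y_1$ is $f_Y=(1+h)\,f_X\circ G$.

The vector $\mathbf Z$ has density $\psi(\mathbf z)\propto e^{-\mathbf z^\top M\mathbf z/2}$ on $\mathcal H$, where $M$ is the Moore–Penrose inverse of $\Pi\Sigma\Pi$. Let
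$$\ell(\mathbf x)=\frac{\mathbf 1^\top\Sigma^{-1}\mathbf x}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$
Then $\ell(\mathbf X)=S+\ell(\mathbf W)$ is independent of $\Pi\mathbf X=\mathbf Z$. Call its density $f_0$. With $G$ applied coordinatewise, the density of $(\bar Y,\Pi\mathbf Y)$ is
$$P(y,\mathbf z)=\psi\{\Pi G(y+\mathbf z)\}\,f_0[\ell\{G(y+\mathbf z)\}]\prod_j\{1+h(y+z_j)\}. \tag{B3}$$

For a centred law $\nu$ with finite variance, define
$$b_\nu(t)=\int(x-t)_+\,\nu(dx)-(-t)_+\ge0 .$$
Its second distributional derivative is $\nu$ minus the unit mass at zero. Moreover,
$$\int b_\nu=\tfrac12\operatorname{Var}\nu,\qquad \hat b_\nu(\omega)=\frac{1-\hat\nu(\omega)}{\omega^2},$$
where Fourier transforms use the kernel $e^{-i\omega t}$. Write $b_{\mathbf z}$ when $\nu$ is the empirical law of $z_1,\dots,z_m$. The function
$$D(y)=\mathbb E\{b_{\Pi\mathbf Y}(y-\bar Y)-b_{\nu_s}(y-\bar Y)\}$$
is bounded, since $|\Pi\mathbf Y|\le C|\mathbf Z|$. It satisfies $D''=f_Y-f_{\bar Y+\xi_s}$.

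The only bounded solution of $D''=D$ is zero. Thus (B2) holds whenever
$$\Psi_s(h):=\frac{D''-D}{f_X\circ G}=0 .$$
With the signed measure $\mu_{s,\mathbf z}(dt)=\nu_s(dt)+\{b_{\mathbf z}(t)-b_{\nu_s}(t)\}\,dt$, we have
$$\Psi_s(h)(y)=1+h(y)-\iint\frac{P(y-t,\mathbf z)}{f_X\{G(y)\}}\,\mu_{s,\mathbf z}(dt)\,d\mathbf z. \tag{B4}$$

### B.2 A uniform expansion

The hypothesis gives $|f_S'|\le\lambda f_S$ almost everywhere and $|\log f_S(x+t)-\log f_S(x)|\le\lambda|t|$. Each $f\in\{f_0,f_X\}$ equals $f_S*\phi$ for a fixed Gaussian density $\phi$, and $f^{(j)}=f_S'*\phi^{(j-1)}$. Hence
$$|\log(f/f_S)|\le C\lambda,\qquad|(\log f)^{(j)}|\le C\lambda\quad(1\le j\le k). \tag{B5}$$

Fix $(t,\mathbf z)$ and regard the following quantities as functions of $y$:
$$h_j=h(y-t+z_j),\qquad a_j=\int_0^{z_j}h(y-t+r)\,dr .$$
They satisfy $\|h_j\|\le\delta$ and $\|a_j\|\le\delta|z_j|$. Since $\Pi G(y-t+\mathbf z)=\mathbf z+\Pi\mathbf a$, formula (B3) shows that the ratio in (B4) equals $\psi(\mathbf z)e^{\Lambda}$, where
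$$
\begin{aligned}
\Lambda&=-\mathbf z^\top M\mathbf a-\tfrac12\mathbf a^\top M\mathbf a+\sum_j\log(1+h_j)+\Lambda_0,\\
\Lambda_0&=\log f_0[\ell\{G(y-t+\mathbf z)\}]-\log f_X\{G(y)\}.
\end{aligned}
$$

Put $w=1+|\mathbf z|^2+|t|$. The two arguments in $\Lambda_0$ differ by at most $C(|t|+|\mathbf z|)$. Their derivatives in $y$ of orders $1$ to $k$ are bounded by $C$. By (B5) and the chain rule, $\|\Lambda_0\|\le C\lambda w$.

Let $\Lambda_1=\sum_jh_j-\mathbf z^\top M\mathbf a$, which is linear in $h$. Then
$$\|\Lambda\|\le C(\delta+\lambda)w,\qquad\|\Lambda-\Lambda_1\|\le C(\delta^2+\lambda)w .$$
The exponential series gives
$$\|e^\Lambda-1-\Lambda_1\|\le C(\delta^2+\lambda)\,w^2e^{C(\delta+\lambda)w}. \tag{B6}$$

The function $b_{\mathbf z}$ is supported in $|t|\le|\mathbf z|$ and has integral at most $|\mathbf z|^2$. The law $\nu_s$ and the function $b_{\nu_s}$ have exponential tails, uniformly on $I$. Thus, for some $c_0>0$,
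$$\sup_{s\in I}\iint e^{c_0w}\,|\mu_{s,\mathbf z}|(dt)\,\psi(\mathbf z)\,d\mathbf z<\infty. \tag{B7}$$
Also, $m^{-1}\sum_j\mathbb EZ_j^2=1-\sigma^2=\operatorname{Var}\nu_s$, so the measure $\mu_{s,\mathbf z}(dt)\psi(\mathbf z)d\mathbf z$ has total mass one.

Integrating (B6) now shows that, for small $\delta$ and $\lambda$, uniformly in $s\in I$,
$$\|\Psi_s(h)-(h-\kappa_s*h)\|\le C(\delta^2+\lambda). \tag{B8}$$
Here $\kappa_s$ is the finite signed measure defined by
$$\kappa_s*h=\iint\Lambda_1\,\mu_{s,\mathbf z}(dt)\,\psi(\mathbf z)\,d\mathbf z.$$

### B.3 Inversion of the linear term

Take $h(y)=e^{i\omega y}$ with $\omega\ne0$. Since $M\mathbf 1=0$,
$$\Lambda_1=e^{i\omega(y-t)}A(\mathbf z),\qquad A(\mathbf z)=\sum_je^{i\omega z_j}\Big\{1-\frac{(M\mathbf z)_j}{i\omega}\Big\}.$$
Gaussian integration by parts gives
$$\mathbb E\big(M\mathbf Z\,e^{i\mathbf v^\top\mathbf Z}\big)=i\,\Pi\mathbf v\,\mathbb Ee^{i\mathbf v^\top\mathbf Z}.$$
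Apply this with $\mathbf v=\omega\mathbf e_j$ and with $\mathbf v=\omega(\mathbf e_j-\mathbf e_l)$. We obtain
$$\mathbb EA(\mathbf Z)=\frac1m\sum_j\mathbb Ee^{i\omega Z_j},\qquad\mathbb E\{A(\mathbf Z)e^{-i\omega Z_l}\}=1\quad(1\le l\le m).$$
Furthermore,
$$\hat\mu_{s,\mathbf z}(\omega)=\hat\nu_s(\omega)+\omega^{-2}\Big\{\hat\nu_s(\omega)-\frac1m\sum_le^{-i\omega z_l}\Big\}.$$

Let $p_s$ be the density of $Z_J+\xi_s$, where $J$ is an independent uniform index. Combining the last two displays gives
$$\hat\kappa_s=\hat p_s-(1-\hat p_s)/\omega^2 .$$
Therefore $\kappa_s=p_s-b_{p_s}\in L^1$, and
$$1-\hat\kappa_s(\omega)=(1+\omega^{-2})\{1-\hat p_s(\omega)\}.$$
This is positive for $\omega\neq0$. Its value at zero is $\frac12\operatorname{Var}p_s=1-\sigma^2>0$.

By Wiener's lemma, $Lh=h-\kappa_\sigma*h$ has a bounded inverse on $W^{k,\infty}$. Scheffé's lemma for $p_s$ and dominated convergence for $b_{p_s}$ show that $s\mapsto\kappa_s$ is continuous in $L^1$. We shrink $I$ so that
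$$\|L^{-1}\|\,\|\kappa_s-\kappa_\sigma\|_1\le\tfrac14\qquad(s\in I). \tag{B9}$$

### B.4 The fixed point

The ball $\mathcal K=\{h:\|h\|\le\delta\}$ is convex. It is compact for locally uniform convergence, by the Arzelà–Ascoli theorem and weak-star lower semicontinuity of the norm.

For $h\in\mathcal K$, let $s(h)$ be the value of $\mathcal S$ at the law of $\Pi\mathbf Y$. Since $|g'-1|\le2\delta$, we have $|\Pi\mathbf Y-\mathbf Z|\le C\delta|\mathbf Z|$. Thus $s(h)\to\sigma$ as $\delta\to0$, uniformly in $h$ and in the law of $S$. For small $\delta$, the map $s(\cdot)$ is continuous from $\mathcal K$ to $I$.

Define
$$\mathcal N(h)=h-L^{-1}\Psi_{s(h)}(h).$$
By (B8) and (B9), there is a constant $C_1$ such that
$$\|\mathcal N(h)\|\le\delta/4+C_1(\delta^2+\lambda).$$
Choose $\delta=4C_1\lambda$. For small $\lambda$, the map $\mathcal N$ sends $\mathcal K$ into itself.

To check continuity, let $h_n\to h$ locally uniformly in $\mathcal K$. For fixed $y$, the functions $e^\Lambda$ converge locally uniformly in $(t,\mathbf z)$. They are bounded by $e^{c_0w/2}$ when $\lambda$ is small. Since $s(h_n)\to s(h)$, weak convergence of the measures and (B7) give
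$$\Psi_{s(h_n)}(h_n)\to\Psi_{s(h)}(h)$$
pointwise and boundedly. Convolution with a finite measure preserves this type of convergence. On the equicontinuous set $\mathcal K$, pointwise convergence is locally uniform. Hence $\mathcal N$ is continuous.

The Schauder–Tychonoff theorem gives a fixed point $h$. It has $\|h\|=O(\lambda)$ and satisfies (B2) with $s=s(h)$.

### B.5 Construction of the candidate

By (B5) and $\|h\|=O(\lambda)$, the derivatives of $\log f_Y$ of orders $1$ to $k$ are $O(\lambda)$. Hence $|f_Y^{(j)}|\le C\lambda f_Y$ for $1\le j\le k$. For small $\lambda$,
$$f_1=(1-c_s\partial^2)^{\lceil\alpha\rceil}f_Y=f_Y\{1+O(\lambda)\}$$
is nonnegative. Its Fourier transform is $(1+c_s\omega^2)^{\lceil\alpha\rceil}\hat f_Y(\omega)$, so it is a probability density.

Let $S'$ be the sum of a variable with density $f_1$ and an independent variable with characteristic function $(1+c_s\omega^2)^{\alpha-\lceil\alpha\rceil}$. The latter is variance gamma, or zero if $\alpha$ is an integer. Let $R'^2$ be independent of $S'$ and gamma distributed, with shape $\alpha$ and scale $2c_s$.

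The characteristic function of $R'N$ is $(1+c_s\omega^2)^{-\alpha}$. Thus $Y_1\overset d=S'+R'N$, and $g$ is the transformation belonging to this candidate. Taking characteristic functions in (B2) and dividing by $\hat\nu_s>0$ gives $\bar Y\overset d=S'+sR'N$. This proves part 1.

If $g$ were affine, $Y_1$ would be distributed as $\bar Y$ plus independent Gaussian noise. Then $\hat\nu_s$ would agree with a Gaussian characteristic function near zero, and hence everywhere by analyticity. This contradicts (B1), and proves part 2.

The variance gamma summand has an exponential moment, and $\log f_Y$ is $O(\lambda)$-Lipschitz. Therefore $f_{S'}=f_Y\{1+O(\lambda)\}$. Since $|Y_1|\le2|X_1|$, part 3 follows. We also obtain
$$f_{S'}(y-t)=f_X\{G(y)\}\,e^{O\{\lambda(1+|t|)\}}. \tag{B10}$$

Finally, let $y$ be the $u$-quantile of $Y_1$, so that $G(y)$ is that of $X_1$. By (B10) and the exponential moments of $R'\mathbf W$,
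$$
\begin{aligned}
(1-u)\{1-\chi'_{ij}(u)\}&=\mathbb E\int f_{S'}(y-t)\,\mathbf 1\{R'W_j\le t<R'W_i\}\,dt\\
&=f_X\{G(y)\}\;\mathbb ER'\;\mathbb E(W_i-W_j)_+\,\{1+O(\lambda)\},
\end{aligned}
$$
uniformly in $u$. For the true model, (B5) gives the same expression without the factor $\mathbb ER'$. The ratio in part 4 is therefore
$$\mathbb ER'\,\{1+O(\lambda)\}=r_\alpha\sqrt{\frac{1-\sigma^2}{1-s^2}}\,\{1+O(\lambda)\}.$$
Since $s\to\sigma$ uniformly as $\lambda\to0$, part 4 follows. ∎

## Appendix C. Proof of Proposition 2

The variables $V_0=F_{\theta_0,\sigma}(\bar X)$ and $V_1=F_{\theta_1,\sigma}(\bar Y)$ are both uniform. For $l=0,1$, the quantity $T_n(\theta_l)+1/(12n)$ is the squared $L^2(0,1)$ norm of the empirical process of $V_l$. The two statistics thus have the same law.

Apply the central limit theorem in $L^2\times L^2$ to
$$\Xi=\big(\mathbf 1\{V_0\le\cdot\},\ \mathbf 1\{V_1\le\cdot\}\big).$$
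It shows that $T_n(\theta_0)-T_n(\theta_1)$ converges in law to
$$Q=\|B_0\|_2^2-\|B_1\|_2^2,$$
where $B_0$ and $B_1$ are jointly Gaussian Brownian bridges.

Suppose that $Q=0$ almost surely. The support of $(B_0,B_1)$ is the orthogonal complement of the kernel of its covariance operator. This subspace contains $\Xi-\tilde\Xi$ almost surely, where $\tilde\Xi$ is an independent copy. The quadratic form vanishes on it, so
$$|V_0-\tilde V_0|=|V_1-\tilde V_1|\quad\text{almost surely}.$$
By continuity, this identity holds for every pair of points in the support of $(V_0,V_1)$. Hence $V_1$ is a function of $V_0$, and $\bar Y$ is almost surely a function of $\bar X$. Lemma A2 then makes $g$ affine, contrary to assumption.

So $Q$ is a nonzero centred Gaussian quadratic form. It can be written as $\sum_j\beta_j(N_j^2-1)$ with independent standard Gaussian $N_j$, and
$$\mathbb EQ^4=3(\mathbb EQ^2)^2+48\sum_j\beta_j^4\le15(\mathbb EQ^2)^2.$$
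The usual fourth moment argument, by the Cauchy–Schwarz and Hölder inequalities, gives
$$\mathbb P(Q>0)\ge\frac{(\mathbb E|Q|)^2}{4\,\mathbb EQ^2}\ge\frac{(\mathbb EQ^2)^2}{4\,\mathbb EQ^4}\ge\frac1{60}.$$
The portmanteau theorem completes the proof. ∎
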